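# What a Region Is Worth: The Learning Curve of Region Optimized Tanh PINNs in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Region optimization trains a physics-informed neural network (PINN) on neighborhoods of its collocation points: at every step, each coordinate of each point is displaced at random by at most $r$. Existing theory does not control the solution between the regions. We determine the whole-domain error, up to constant factors in the exponent, for infinitely wide tanh networks of any fixed depth with Gaussian initialization. The PDE is linear and well posed on a cube, with analytic coefficients and solution. With $N=h^{-d}$ grid points, $r\le h/2$ and $T$ steps of stochastic gradient descent, the mean squared error lies between $e^{-CD}$ and $Ce^{-cD}$, where

$$D=\min\Big\{\log T,\ \ h^{-2/3}\Big(1+\frac{\log T}{\log(eh/r)}\Big)^{2/3},\ \ h^{-2}\Big\}.$$

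Thus fixed points stall at the exponent $N^{2/(3d)}$, while regions of any positive size reach its cube, $N^{2/d}$. We also prove that finite networks attain error $\exp(-cN^{2/d}/\log^2(eh/r))$, with width and step count polynomial in the inverse of this bound. This second result uses a zero-initialized output layer and allows adaptive region sizes in $[r,h]$. It covers nonlinear PDEs that admit a stable analytic continuation path from the zero solution.

## 1 Introduction

PINNs solve a PDE by minimizing the residual of a network at finitely many collocation points [1]. The solution is wanted on a continuous domain, and a network can fit the points while being wrong between them [2]. Recent experiments attribute the known failure modes of PINNs [3] to this overfitting [4].

Wu, Luo, Ma, Wang and Long [5] proposed *region optimization* as a remedy. Their algorithm, RoPINN, redraws each point from a small cube at every step. It needs no extra gradient evaluation, and they report large gains. Their explanation is a stability bound on the generalization gap. In the convex case, regions improve this bound by the factor $1-|\Omega_r|/|\Omega|$, which is $1-10^{-8}$ for their initial region size on the unit square. The question behind the method therefore remains open: how accurately is the PDE solved on the whole domain when training visits only a small part of it?

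This paper answers the question for wide tanh networks. The volume of the regions turns out to matter only through its logarithm. A small residual on a region forces many derivatives of the residual to be small at one point, and the number of these derivatives grows during training. The smoothness of the network then carries this information across the gaps, up to a limit that we identify. Our results are as follows.

- For linear, well-posed, analytic problems at infinite width, we prove upper and lower error bounds whose exponents have the same order, jointly in the number of points, the region size and the training time (Theorem 3.4).
- In that setting, regions cube the final accuracy exponent and resolve frequencies up to order $h^{-3}$. Every objective built from $O(N)$ fixed linear measurements is subject to the error floor of point optimization (Corollaries 3.5 and 3.6).
- At finite width, with all layers trained and adaptive region sizes, we obtain the cubed exponent up to a factor $\log^2(eh/r)$. This includes nonlinear PDEs under a continuation assumption (Theorem 3.8).

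## 2 Preliminaries

Let $\Omega=[0,1]^d$, with time counted as a coordinate. A problem consists of finitely many constraints. The $j$-th is parametrized by a cube $X_j=[0,1]^{d_j}$, $d_j\le d$. Its residual at $y\in X_j$ is a polynomial, with coefficients analytic in $y$, in finitely many quantities $\partial^\alpha u(\gamma(y))$, where $|\alpha|\le q$ and $\gamma$ is affine. For the equation, $X_j=\Omega$ and $\gamma$ is the identity. For initial and boundary conditions, the maps $\gamma$ take values in $\partial\Omega$. We regard all residuals as one function $\mathcal R(u)$ on the disjoint union $X=\bigsqcup_jX_j$. *Analytic* always means real-analytic on a neighborhood.

Let $1/h$ be an integer. The collocation points on $X_j$ form the grid $\mathcal S_j=\{0,h,\dots,1-h\}^{d_j}$, and $N=h^{-d}$. For $0\le r\le h$, let $\mu_r$ be the measure whose restriction to $X_j$ is the law of $y+\xi$, with $y$ uniform in $\mathcal S_j$ and $\xi$ uniform in $[0,r]^{d_j}$. The region loss is

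$$\mathcal L_r(u)=\int_X\mathcal R(u)^2\,d\mu_r. \tag{1}$$

*Point optimization* is the case $r=0$. At step $t$, RoPINN draws one fresh $\xi$ per point. This gives an empirical measure $\hat\mu_t$ with mean $\mu_r$, and the update is

$$\theta_{t+1}=\theta_t-\eta\int_X\mathcal R(u_{\theta_t})\,\nabla_\theta\mathcal R(u_{\theta_t})\,d\hat\mu_t. \tag{2}$$

The network has $L\ge1$ hidden layers of width $m$:

$$z^1=W^1x+b^1,\qquad z^{l+1}=m^{-1/2}W^{l+1}\tanh(z^l)+b^{l+1},\qquad u_\theta=z^{L+1}\in\mathbb R. \tag{3}$$

With standard Gaussian initialization, its infinite-width limit is described by two kernels [6, 7]. Put $K_1=\Gamma_1=1+x\cdot x'$. For a centered Gaussian process $z$ with covariance $K_l$, set

$$K_{l+1}=1+\mathbb E[\tanh z(x)\tanh z(x')],\qquad \Gamma_{l+1}=K_{l+1}+\Gamma_l\,\mathbb E[\tanh'z(x)\tanh'z(x')].$$

The initial covariance is $K=K_{L+1}$, and the tangent kernel is $\Gamma=\Gamma_{L+1}\succeq K$. Their reproducing kernel Hilbert spaces on $\Omega$ are $\mathcal H_K\subset\mathcal H$.

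For a linear problem with solution $u_*$, write $\mathcal R(u)=\mathcal A(u-u_*)$. Let $\mathbf k_y\in\mathcal H$ represent the functional $v\mapsto\mathcal Av(y)$. Following [8], *infinite-width training* means the kernel form of (2):

$$u_0\sim\mathrm{GP}(0,K),\qquad u_{t+1}=u_t-\eta\int_X\mathcal R(u_t)(y)\,\mathbf k_y\,d\hat\mu_t(y). \tag{4}$$

Earlier guarantees follow two main directions. Appendix C credits the analytic tools that we use.

**Generalization bounds.** These compare the training loss with the continuous loss through quadrature [9], regularization [2] or algorithmic stability [5]. Complete error analyses for projected stochastic gradient descent use a number of points polynomial in the inverse accuracy; see the survey [10]. They give no lower bound that separates points from regions.

**Convergence of training.** Gradient descent on wide networks converges to the solution for linear PDEs [11] and for a class of nonlinear PDEs [12], when the residual is integrated over the whole domain. In our setting, most of the domain may never be visited.

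## 3 Method

We first determine the learning curve at infinite width, and then analyze a finite-width algorithm. Positive constants $c,C$ may change from line to line. They never depend on $h$, $r$, $T$ or $m$.

### 3.1 Region Optimization

All proofs for this subsection are in Appendix A.

**Assumption 3.1.** The problem has an analytic solution $u_*$. For some integer $p\ge0$ and all $v\in C^\infty(\Omega)$, its linearization satisfies

$$\|v\|_{L^2(\Omega)}\le C\|\mathcal R'(u_*)v\|_{C^p(X)}. \tag{5}$$

**From regions to the domain.** For a smooth function $f$ on $X$ with values in a Hilbert space, let $M_n(f)=\max_{|\alpha|=n}\sup_X\|\partial^\alpha f\|/\alpha!$.

**Lemma 3.2 (Region sampling inequality).** There is $C_1=C_1(d)\ge1$ such that, for all integers $1\le k\le n$ with $C_1nh/k\le1$ and all $0<r\le h$,

$$\|f\|_{L^2(X)}\le C_1^n\Big[\Big(\frac hr\Big)^{k-1}\|f\|_{L^2(\mu_r)}+\Big(\frac{nh}k\Big)^nM_n(f)\Big]. \tag{6}$$

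For $k=1$ this also holds with $r=0$, reading $(h/r)^0=1$.

So regions act like a grid that is $k$ times finer, at the price $(h/r)^{k-1}$ in the training residual. The restriction $k\le n$ will produce the error floor. To apply (6), we need to know how smooth the network is.

**Lemma 3.3 (Kernel regularity).** For all $v\in\mathcal H$, all $\alpha$ and all $x\in\Omega$,
$$|\partial^\alpha v(x)|\le C^{|\alpha|+1}|\alpha|!^{3/2}\|v\|_{\mathcal H}.$$
Conversely, let $\mathcal G$ consist of the restrictions to $\Omega$ of the series $\sum_{\zeta\in\pi\mathbb Z^d}c_\zeta e^{i\zeta\cdot x}$ with $\sum|c_\zeta|e^{a(1+|\zeta|)^{2/3}}<\infty$, normed by the infimum of this sum. For a suitable $a=a(d)$, the space $\mathcal G$ embeds continuously in the complexification of $\mathcal H_K$. It contains every analytic function.

**Learning curve.** Put $\tau=\log T$ and $\ell=\log(eh/r)\in[1,\infty]$, and define

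$$D=\min\Big\{\tau,\ \Big(\frac{1+\tau/\ell}{h}\Big)^{2/3},\ h^{-2}\Big\}. \tag{7}$$

**Theorem 3.4 (Learning curve of region optimization).** Let the problem be linear and satisfy Assumption 3.1. There is $\eta_0>0$, depending only on $\mathcal A$ and $L$, with the following property. For each $\eta\in(0,\eta_0]$, all $h$, all $0\le r\le h/2$ and all $T\ge3$, the iteration (4) satisfies

$$e^{-CD}\ \le\ \mathbb E\|u_T-u_*\|_{L^2(\Omega)}^2\ \le\ C\big(1+\|u_*\|_{\mathcal H}^2\big)e^{-cD}. \tag{8}$$

The constants depend only on $\mathcal A$, $L$ and $\eta$.

*Proof outline.* Training reduces the region loss polynomially in $T$, while the derivatives of the error stay bounded as in Lemma 3.3. Lemma 3.2 then applies with $n$ of order $D$ and $k$ of order $\min\{n,1+\tau/\ell\}$. For each term of (7), we construct a component of the initial error that training cannot remove. Appendices A.3 and A.4 give the complete proof.

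Both bounds hold for every such problem and for the last iterate. The theorem gives the following regimes.

| Regime | Accuracy exponent $D$ |
|---|---|
| $\tau\le\max\{h^{-2/3},(h\ell)^{-2}\}$ | $\log T$ |
| $r=0$ and $\tau\ge h^{-2/3}$ | $N^{2/(3d)}$ |
| $0<r\le h/2$ and $\tau\ge\ell h^{-2}$ | $N^{2/d}$ |

In one space dimension plus time, the final exponent rises from $N^{1/3}$ to $N$. Its order does not depend on $r>0$: smaller regions only take longer to reach it.

Wu et al. [5] describe a trade-off between large regions and gradient noise. In this model $D$ is nondecreasing in $r$, so the noise does not change the order of the exponent.

**High frequencies.** The separation also occurs at errors of order one. Let $\mathcal T_n$ be the real 1-periodic trigonometric polynomials of degree at most $n$ in each variable.

**Corollary 3.5 (Beyond the Nyquist frequency).** Fix $\mathcal A$, $L$ and $\eta$ as in Theorem 3.4, and consider solutions $u_*\in\mathcal T_n$ with $\|u_*\|_{L^2}=1$.

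1. For some such solution with $n\le C/h$, point optimization has $\mathbb E\|u_T-u_*\|_{L^2}^2\ge1$ for every $T$.
2. For every such solution with $n\le ch^{-3}$, region optimization with $0<r\le h/2$ and $\tau\ge\ell h^{-2}$ has $\mathbb E\|u_T-u_*\|^2_{L^2}\le Ce^{-cN^{2/d}}$.

**Other objectives and optimizers.** When the kernel is fixed, the correction made by training depends on $u_0$ only through the quantities that enter the loss.

**Corollary 3.6 (Floors for arbitrary training rules).** Let $u_0\sim\mathrm{GP}(0,K)$ and $u_*\in L^2(\Omega)$. Suppose that $\hat u-u_0$ is a measurable function of some information $I(u_0)$ and of independent randomness.

1. If $I$ consists of $n_0\ge1$ fixed continuous linear functionals on $C^\infty(\Omega)$, then $\mathbb E\|\hat u-u_*\|_{L^2}^2\ge\exp(-Cn_0^{2/(3d)})$.
2. If $I$ consists of all derivatives on $\partial\Omega$ and on the regions of size $h/2$, then $\mathbb E\|\hat u-u_*\|_{L^2}^2\ge\exp(-CN^{2/d})$.

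Part 1 covers gradient-enhanced losses of fixed order [13] and, for linear problems, variational losses with $O(N)$ test functions [14]. Part 2 covers every calibration rule that keeps $r\le h/2$.

### 3.2 Practical Algorithm

We now train all parameters of the finite network (3), allow the region size to adapt, and admit nonlinear equations. For nonlinear equations we use curriculum training, as proposed in [3]. Proofs are in Appendix B.

**Assumption 3.7.** There are problems $\mathcal R^\lambda$, $\lambda\in[0,1]$, of one polynomial form, with coefficients jointly analytic in $(\lambda,y)$ and $\mathcal R^1=\mathcal R$. They have solutions $u^\lambda(x)$, analytic on $[0,1]\times\Omega$, with $u^0=0$ and $u^1=u_*$. The estimate (5) holds for $(\mathcal R^\lambda)'(u^\lambda)$ uniformly in $\lambda$.

> **Algorithm 1: RoPINN with continuation**
>
> **Input:** width $m$, step size $\eta$, number of stages $J$, smallest region size $r$.
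>
> Draw the hidden parameters from $\mathcal N(0,1)$ and set the output layer to zero.
>
> **For** $i=1,\dots,J$:
> 1. Run $T_i=\lfloor m^{8^{-i}}\rfloor$ steps of (2) on $\mathcal R^{i/J}$. Before each step, choose a region size $r_t\in[r,h]$ by any rule that uses only the past.
> 2. Keep one of the $T_i$ iterates at which a gradient was evaluated, chosen uniformly at random.

The trust region calibration of [5], clipped to $[r,h]$, is an admissible rule.

**Theorem 3.8 (Finite-width convergence).** Suppose Assumption 3.7 holds, and fix $\delta\in(0,1)$. There are positive constants $J,\eta,m_0,c_0,c$, depending only on the family of problems, $L$ and $\delta$, such that the following holds. If $0<r\le h$ and

$$m_0\le m\le\exp\big(c_0/(h\ell)^2\big),$$

then with probability at least $1-\delta$ the output of Algorithm 1 satisfies

$$\|u_\theta-u_*\|_{C^q(\Omega)}\le m^{-c}.$$

For a linear problem, Assumption 3.1 suffices and one can take $J=1$.

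*Proof outline.* Near initialization, the network is holomorphic in a strip of width of order $(\log m)^{-1/2}$. Lemma 3.2 then bounds the whole-domain error by $C\mathcal L_{r_t}^{2/5}$. Since $2/5>1/4$, the nonlinear remainder in a gradient step is smaller than the descent term. Appendix B gives the complete proof.

When $h\ell$ is small, the largest permitted width gives error $\exp(-cN^{2/d}/\ell^2)$. For a fixed ratio $r/h$, accuracy $\varepsilon$ therefore needs only $O(\log^{d/2}(1/\varepsilon))$ collocation points, with width and step count polynomial in $1/\varepsilon$.

## 4 Benchmarks

We report no numerical experiments. We check that the three main benchmarks of [5] satisfy our assumptions after rescaling to the unit square.

**Convection.** The equation $u_t+\beta u_x=0$, with periodic boundary values, has the solution $\sin(x-\beta t)$. A backward characteristic crosses the boundary a bounded number of times. Integrating along it gives (5) with $p=0$.

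**1D-Wave.** The equation $u_{tt}=4u_{xx}$ has the solution $\sin\pi x\cos2\pi t+\frac12\sin3\pi x\cos6\pi t$. Subtract the linear interpolant in $x$ of the two boundary values and apply the energy estimate. This gives (5) with $p=2$.

**1D-Reaction.** The equation is $u_t=5u(1-u)$, with a Gaussian initial profile $g$ that takes equal values at the two ends. Replacing $g$ by $\lambda g$ gives the analytic path
$$u^\lambda=\frac{\lambda ge^{5t}}{1+\lambda g(e^{5t}-1)}.$$
Gronwall's inequality gives (5) uniformly in $\lambda$, with $p=0$.

Thus Theorem 3.4 applies to the first two problems, and Theorem 3.8 applies to all three.

## 5 Conclusion

For infinitely wide tanh networks on linear, well-posed, analytic problems, random displacement of the collocation points cubes the final accuracy exponent. The region size enters the learning curve only logarithmically. Up to a squared logarithm, the same exponent is attainable at finite width, including for nonlinear equations with a stable continuation path.

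## References

[1] M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.

[2] N. Doumèche, G. Biau, C. Boyer. On the convergence of PINNs. *Bernoulli*, 2025.

[3] A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, M. Mahoney. Characterizing possible failure modes in physics-informed neural networks. *NeurIPS*, 2021.

[4] N. Andersen, T. Matsubara. PINNs failure modes are overfitting. arXiv:2605.30910.

[5] H. Wu, H. Luo, Y. Ma, J. Wang, M. Long. RoPINN: Region optimized physics-informed neural networks. *NeurIPS*, 2024.

[6] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.

[7] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

[8] S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train. *J. Comput. Phys.*, 2022.

[9] S. Mishra, R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. *IMA J. Numer. Anal.*, 2023.

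[10] Y. Jiao, P. Wu, J. Z. Yang, P. Zhang. Error analysis of deep learning. arXiv:2611.23321.

[11] D. Jiang, J. Sirignano, S. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000.

[12] J. Sirignano, K. Spiliopoulos, S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.

[13] J. Yu, L. Lu, X. Meng, G. Karniadakis. Gradient-enhanced physics-informed neural networks for forward and inverse PDE problems. *Comput. Methods Appl. Mech. Engrg.*, 2022.

[14] E. Kharazmi, Z. Zhang, G. Karniadakis. Variational physics-informed neural networks for solving partial differential equations. arXiv:1912.00873.

[15] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 2001.

[16] J. Apraiz, L. Escauriaza. Null-control and measurable sets. *ESAIM Control Optim. Calc. Var.*, 2013.

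[17] I. Kukavica, L. Li. Observability from a measurable set for functions in a Gevrey class. arXiv:2411.00342.

[18] C. Rieger, B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.*, 2010.

[19] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.

[20] D. Holzmüller, M. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. arXiv:2506.22429.

[21] B. Irie, S. Miyake. Capabilities of three-layered perceptrons. *IEEE ICNN*, 1988.

[22] T. Karvonen, C. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.

[23] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Sections 1.3–1.4. Springer.

[24] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models. *NeurIPS*, 2020.

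[25] M. de Hoop, L. Qiu, O. Scherzer. Local analysis of inverse problems: Hölder stability and iterative reconstruction. *Inverse Problems*, 2012.

## A Generalization Analysis in Section 3.1

We use three classical facts.

- **Bernstein.** An entire function of exponential type $\sigma$ that is bounded on $\mathbb R$ satisfies $\|g^{(k)}\|_\infty\le\sigma^k\|g\|_\infty$.
- **Chebyshev.** A polynomial of total degree at most $n$ that is bounded by 1 on $[-1,1]^s$ is bounded by $(2|z|_\infty)^n$ for real $z$ with $|z|_\infty\ge1$.
- **Interpolation.** For every $j\ge0$ and $\epsilon\in(0,1)$ there is $\nu$ such that, on a cube,

$$\|f\|_{C^j}\le C\|f\|_{L^2}^{1-\epsilon}\|f\|_{W^{\nu,2}}^\epsilon. \tag{9}$$

### A.1 Proof for the Region Sampling Inequality (Lemma 3.2)

It suffices to treat one cube $X=[0,1]^s$ with $s\ge1$. Put
$$A=1+2(\sin1)^{-2s},\qquad\rho=8eAs\,nh/k.$$
Taking $C_1\ge8eAs$ ensures $h\le\rho\le1$. Let $Q\subset X$ be a cube of side $\rho$, and suppose first that $f$ is scalar. For a grid point $y$, let $\delta_y^2$ be the mean of $f^2$ on its region, and put
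$$\operatorname{jet}(f,y)=\max_{|\alpha|<k}h^{|\alpha|}|\partial^\alpha f(y)|/\alpha!.$$

**Step 1: a region controls a jet.** On the region of $y$, the Taylor polynomial of degree $n-1$ at $y$ differs from $f$ by at most $C^nr^nM_n(f)$. The coefficients of a polynomial of degree below $n$ are at most $C^n$ times its $L^2([0,1]^s)$ norm, by expansion in Legendre polynomials. After rescaling, this gives
$$r^{|\alpha|}|\partial^\alpha f(y)|/\alpha!\le C^n\big(\delta_y+r^nM_n(f)\big),\qquad|\alpha|<n.$$
Since $k\le n$ and $r\le h$, it follows that

$$\operatorname{jet}(f,y)\le C^n\big[(h/r)^{k-1}\delta_y+h^nM_n(f)\big]. \tag{10}$$

For $r=0$ and $k=1$ this is immediate.

**Step 2: jets control a polynomial.** We claim that every polynomial $P$ of degree below $n$ satisfies

$$\sup_Q|P|\le C^n\max_{y\in Q}\operatorname{jet}(P,y), \tag{11}$$

where $y$ ranges over grid points.

Rescale $Q$ to $[-A,A]^s$. The mesh becomes $h'=k/(4esn)\le1$. Normalize $\max_{[-1,1]^s}|P|=1$, and put
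$$w(z)=\prod_{i=1}^s\Big(\frac{\sin z_i}{z_i}\Big)^{2n},\qquad G=Pw,\qquad G_*=\sup_{\mathbb R^s}|G|\ge(\sin1)^{2sn}.$$
Chebyshev's bound gives $|G(z)|\le(2/|z|_\infty)^n$ for $|z|_\infty\ge1$. Hence $G_*$ is attained at a point $z_0$ with $|z_0|_\infty\le A-1$. There is a grid point $y\in Q$ with $|y-z_0|_\infty\le h'$.

The function $g(t)=G(y+t(z_0-y))$ is bounded by $G_*$ on $\mathbb R$ and has exponential type at most $2nsh'=k/(2e)$. Bernstein's inequality gives $\|g^{(k)}\|_\infty/k!\le2^{-k}G_*$. Taylor's formula at $t=1$ therefore yields
$$\frac{G_*}2\le\sum_{i<k}\frac{|g^{(i)}(0)|}{i!}\le e^{k/(2e)}k^s\operatorname{jet}(P,y).$$
The last step uses Leibniz's rule and Bernstein's inequality for $w$ on the same line. Since $\sup_Q|P|\le(2A)^n\le C^nG_*$, claim (11) follows.

**Step 3: assembling the estimates.** Let $P$ be the Taylor polynomial of $f$ of degree $n-1$ at the center of $Q$. For $|\alpha|<n$ we have $|\partial^\alpha(f-P)|/\alpha!\le C^n\rho^{n-|\alpha|}M_n(f)$ on $Q$. Combining this with (10), (11) and $h\le\rho$ gives
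$$\sup_Q|f|\le C^n\Big[(h/r)^{k-1}\max_{y\in Q}\delta_y+\rho^nM_n(f)\Big].$$
Pairing with unit vectors extends this inequality to Hilbert-valued $f$.

Finally, cover $X$ by such cubes with bounded overlap, square, and integrate. We have
$$\sum_Q\rho^s\max_{y\in Q}\delta_y^2\le C(\rho/h)^s\|f\|_{L^2(\mu_r)}^2,\qquad\rho/h\le Cn.$$
This proves (6). ∎

### A.2 Proof for Kernel Regularity (Lemma 3.3)

**Upper bound.** Call a kernel *regular* if it has a Hilbert-valued feature map whose derivatives of order $n$ have norm at most $C^{n+1}n!^{3/2}$ on $\Omega$. We must show that $\Gamma$ is regular. The kernel $K_1$ is regular. Sums and products of regular kernels are regular, by direct sums, tensor products and Leibniz's rule.

It remains to consider a Gaussian process $z$ with regular covariance, and the feature map $x\mapsto\psi(z(x))\in L^2(\mathbb P)$ for $\psi\in\{\tanh,\tanh'\}$. By polarization, it suffices to differentiate along a unit vector. Faà di Bruno's formula reads
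$$\frac{(\psi\circ z)^{(n)}}{n!}=\sum_{j=1}^n\frac{\psi^{(j)}(z)}{j!}\sum_{\substack{n_1+\dots+n_j=n\\n_i\ge1}}\ \prod_{i=1}^j\frac{z^{(n_i)}}{n_i!}.$$
Cauchy's estimate gives $|\psi^{(j)}|/j!\le C^j$ on $\mathbb R$. By Hölder's inequality and Gaussian moment bounds, each product has $L^2$ norm at most $C^n(2j)^{j/2}\prod_i\sqrt{n_i!}$. Moreover,
$$j!\prod_in_i!\le2^nj!\prod_i(n_i-1)!\le2^nn!.$$
There are at most $2^n$ terms, and $j^j\le e^jj!$. So the left side has norm at most $C^n\sqrt{n!}$, as required.

**The space $\mathcal G$.** Its weight is submultiplicative, so $\mathcal G$ is a Banach algebra. Let $f$ be holomorphic and bounded on a complex neighborhood $U$ of $\Omega$. Multiply $f$ by a cutoff of Gevrey order $5/4$ that equals 1 on $\Omega$ and is supported near $\Omega$ [23]. The Fourier coefficients of the product are $O(e^{-c|\zeta|^{4/5}})\sup_U|f|$. Hence

$$\|f\|_{\mathcal G}\le C_{a,U}\sup_U|f|. \tag{12}$$

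**One hidden layer.** Let $\mathcal H_1$ be the Hilbert space of functions $\mathbb E[g(w,b)\tanh(w\cdot x+b)]$, with $(w,b)$ standard Gaussian, normed by the least value of $(\mathbb E|g|^2)^{1/2}$. We show that $\mathcal G\subset\mathcal H_1$ continuously.

Fix $\zeta$. Put $\omega=(1+|\zeta|)^{2/3}$ and $\psi(s)=\tanh(s+\pi/\omega)-\tanh s$. The Fourier transform of $\operatorname{sech}^2$ gives
$$\int_{\mathbb R} e^{-i\omega s}\psi(s)\,ds=\frac{2\pi i}{\sinh(\pi\omega/2)}.$$
Let $w$ be uniform on $\omega^{-1}(\zeta+[-1,1]^d)$, so that $|w|\le\sqrt{d\omega}$. With $\chi(x)=\prod_i(\sin x_i)/x_i$, we obtain
$$\chi(x)e^{i\zeta\cdot x}=\frac{\sinh(\pi\omega/2)}{2\pi i}\,\mathbb E_w\int_{\mathbb R}e^{-i\omega b}\psi(w\cdot x+b)\,db.$$
Split the integral at $|b|=2d\sqrt\omega+B$, where $B\ge5$.

The inner part is an integral of $\tanh(w\cdot x+b)$ against a density bounded by $C\omega^de^{\pi\omega/2}$. This density is supported where $|w|\le\sqrt{d\omega}$ and $|b|\le2d\sqrt\omega+B+\pi$. Dividing by the Gaussian density shows that the inner part has $\mathcal H_1$ norm at most $C_Be^{a\omega}$. Here $a=a(d)\ge\pi/2$ is independent of $B$. This fixes $a$.

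The outer part is holomorphic on $\{x\in\mathbb C^d:|x|<2\sqrt d\}$. There $|\psi(w\cdot x+b)|\le Ce^{-2(|b|-2d\sqrt\omega)}$, so the outer part is bounded by $Ce^{\pi\omega/2-2B}$. Also $1/\chi\in\mathcal G$. By (12), we can fix $B$ so that the outer part divided by $\chi$ has $\mathcal G$ norm at most $\frac12e^{a\omega}$, for every $\zeta$.

Summing over $\zeta$, every $f\in\mathcal G$ has a decomposition
$$\chi f=f_1+\chi\tilde f,\qquad\|f_1\|_{\mathcal H_1}\le C\|f\|_{\mathcal G},\qquad\|\tilde f\|_{\mathcal G}\le\tfrac23\|f\|_{\mathcal G}.$$
Iteration gives $\|\chi f\|_{\mathcal H_1}\le C\|f\|_{\mathcal G}$. Replacing $f$ by $f/\chi$ gives $\mathcal G\subset\mathcal H_1\subset\mathcal H_{K_2}$.

**Deeper layers.** Let $z$ have covariance $K_l$, and put $g_l(x)=\mathbb E\tanh'z(x)>0$. The Gaussian mean of a bounded function is analytic in the variance, when the variance is positive. By induction, $K_l(x,x)\ge1$ and $g_l$ are analytic. Hence $1/g_l\in\mathcal G$.

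By Gaussian integration by parts, the projection of $\tanh z(x)$ onto the closed linear span of the process $z$ is $g_l(x)z(x)$. Therefore $K_{l+1}\succeq g_l(x)g_l(x')K_l(x,x')$. So multiplication by $g_l$ maps $\mathcal H_{K_l}$ boundedly into $\mathcal H_{K_{l+1}}$. Induction gives $\mathcal G\subset\mathcal H_K$. ∎

### A.3 Proof for the Upper Bound (Theorem 3.4)

Define
$$\Sigma_tv=\int\mathcal Av(y)\,\mathbf k_y\,d\hat\mu_t,\qquad\mathcal Q_t(v)=\int(\mathcal Av)^2d\hat\mu_t,\qquad\mathcal Q(v)=\int(\mathcal Av)^2d\mu_r.$$
Put $\kappa=\mu_r(X)\sup_y\|\mathbf k_y\|_{\mathcal H}^2$ and $\eta_0=1/(2\kappa)$. Here $\mu_r(X)$ is the number of constraints. Each $I-\eta\Sigma_t$ is a self-adjoint contraction of $\mathcal H$, and it also acts on $C^\infty(\Omega)$. The error is
$$e_T=u_T-u_*=\Pi_T(u_0-u_*),\qquad\Pi_T=(I-\eta\Sigma_{T-1})\cdots(I-\eta\Sigma_0).$$
For $v,w\in\mathcal H$, put $v_t=\Pi_tv$. Expanding the square and using $\|\Sigma_tv_t\|_{\mathcal H}^2\le\kappa\mathcal Q_t(v_t)$ gives

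$$\|v_{t+1}-w\|_{\mathcal H}^2\le\|v_t-w\|_{\mathcal H}^2-\tfrac\eta2\mathcal Q_t(v_t)+\eta\mathcal Q_t(w). \tag{13}$$

**Smoothness at all times.** Let $F$ be a finite linear combination of derivative evaluations, with representer $F^\sharp\in\mathcal H$. Given the samples, $F\Pi_T$ is another such functional, with representer $\Pi_T^*F^\sharp$. Since $K\preceq\Gamma$,

$$\mathbb E\big[(Fe_T)^2\mid\text{samples}\big]\le B^2\|\Pi_T^*F^\sharp\|_{\mathcal H}^2\le B^2\|F^\sharp\|_{\mathcal H}^2,\qquad B^2=1+\|u_*\|_{\mathcal H}^2. \tag{14}$$

Regard $f=\mathcal Ae_T$ as a function on $X$ with values in $L^2(\mathbb P)$. By (14), Lemma 3.3 and Leibniz's rule,

$$M_n(f)\le BC^{n+1}n^{n/2}\qquad\text{for all }n\ge0\text{ and all }T. \tag{15}$$

**Decay of the region loss.** By (14), $\|f\|_{L^2(\mu_r)}^2\le B^2s_T$, where
$$s_t=\mathbb E\int\|\Pi_t^*\mathbf k_y\|_{\mathcal H}^2\,d\mu_r=\sum_i\mathbb E\,\mathcal Q(\Pi_t\varphi_i)$$
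for any orthonormal basis $(\varphi_i)$ of $\mathcal H$. The sequence $s_t$ is nonincreasing. Indeed, $\Pi_{t+1}^*$ is the contraction $I-\eta\Sigma_0$ applied after an operator with the same law as $\Pi_t^*$.

Choose the singular basis of the embedding $\mathcal H\to W^{q+d,2}(\Omega)\subset C^q(\Omega)$. This embedding factors through $W^{q+2d+1,2}(\Omega)$, so its singular values are $O(i^{-1-1/d})$. Hence $\sum_i\mathcal Q(\varphi_i)^{1/2}\le C$.

Sum (13) for $v=\varphi_i$, once with $w=0$ and once with $w=\varphi_i$. This gives
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal Q(\Pi_t\varphi_i)\le2\min\Big\{\frac1{\eta T},\mathcal Q(\varphi_i)\Big\}\le2\Big(\frac{\mathcal Q(\varphi_i)}{\eta T}\Big)^{1/2}.$$
Thus $s_T\le CT^{-1/2}$, and $\|f\|_{L^2(\mu_r)}\le CBe^{-\tau/4}$.

**Passing to the domain.** For a small constant $c_1$, put
$$n=\lfloor c_1D\rfloor,\qquad k=\min\{n,\ 1+\lfloor\tau/(8\ell)\rfloor\}.$$
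Suppose $n\ge1$. Then $(h/r)^{k-1}\le e^{\tau/8}$, and (7) gives
$$\frac{n^{3/2}h}k\le\max\Big\{\sqrt n\,h,\ \frac{9n^{3/2}h}{1+\tau/\ell}\Big\}\le9\sqrt{c_1}.$$
For small $c_1$, Lemma 3.2 applies. Together with (15) and $n\le c_1\tau$, it yields
$$\|f\|_{L^2(X)}\le CB\,C_1^n\big[e^{-\tau/8}+(C\sqrt{c_1})^n\big]\le CBe^{-n}.$$
For $n=0$ the same bound follows from (15).

Finally, apply (5) and (9), with $\epsilon=1/2$, to each realization. The Cauchy–Schwarz inequality and (15) give
$$\mathbb E\|e_T\|_{L^2}^2\le C\big(\mathbb E\|\mathcal Ae_T\|_{L^2}^2\big)^{1/2}\big(\mathbb E\|\mathcal Ae_T\|_{W^{\nu,2}}^2\big)^{1/2}\le CB^2e^{-n}.\qquad∎$$

### A.4 Proof for the Lower Bound (Theorem 3.4)

Condition on the samples. For nonzero $\varphi\in\mathcal H_K$ and a functional $F$ as above, $\operatorname{Var}(Fu_0)\ge(F\varphi)^2/\|\varphi\|_{\mathcal H_K}^2$. Apply this to $Fv=(\Pi_Tv)(x)$ and integrate in $x$:

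$$\mathbb E\big[\|e_T\|_{L^2}^2\mid\text{samples}\big]\ge\|\Pi_T\varphi\|_{L^2}^2\big/\|\varphi\|_{\mathcal H_K}^2. \tag{16}$$

The function $\varphi$ may depend on the samples. Taking $v=w=\varphi$ in (13) gives

$$\|\Pi_T\varphi-\varphi\|_{\mathcal H}\le C\sqrt T\sup_{\operatorname{supp}\mu_r}|\mathcal A\varphi|. \tag{17}$$

The space $\mathcal T_n$ has dimension $(2n+1)^d$. If $n\ge1$ and $\varphi\in\mathcal T_n$ has unit $L^2$ norm, then Parseval's identity and Lemma 3.3 give

$$\|\partial^\alpha\varphi\|_\infty\le Cn^{d/2}(2\pi n)^{|\alpha|},\qquad\|\varphi\|_{\mathcal H_K}\le e^{Cn^{2/3}}. \tag{18}$$

We treat the three terms of (7) in turn.

**The term $h^{-2}$.** Put $b=e(a+1)^{3/2}$ and $i_0=\lceil(16b/h)^2\rceil$. Let $U_i$ be independent and uniform on $[-1,1]$. The variable
$$\frac{3h}4+\sum_{i>i_0}b\,i^{-3/2}U_i$$
has a density supported in $[5h/8,7h/8]$. Its Fourier transform at $\zeta$ is a product of factors of modulus at most 1. Each factor with $i_0<i\le(b|\zeta|/e)^{2/3}$ has modulus at most $1/e$. So the transform is bounded by $\exp(i_0+1-(a+1)|\zeta|^{2/3})$.

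Let $\varphi$ be the $d$-fold tensor power of this density. Then

$$\operatorname{supp}\varphi\subset(h/2,h)^d,\qquad\|\varphi\|_{L^2}\ge1,\qquad\|\varphi\|_{\mathcal H_K}\le C\|\varphi\|_{\mathcal G}\le e^{Ch^{-2}}. \tag{19}$$

Its support misses $\partial\Omega$ and all the regions, so $\Pi_T\varphi=\varphi$. By (16), the error is at least $e^{-Ch^{-2}}$.

**The term $\tau$.** Let $n=\lceil C_2\tau^{3/2}\rceil$. Counting dimensions gives a unit $\varphi\in\mathcal T_n$ such that $v=\Pi_T\varphi-\varphi$ vanishes on the $n^d$ points of the grid of mesh $1/n$. Apply Lemma 3.2 on this grid, with $r=0$, $k=1$ and derivative order $\lfloor cn^{2/3}\rfloor$. With Lemma 3.3, (17) and (18), it gives
$$\|v\|_{L^2}\le Ce^{-cn^{2/3}}\|v\|_{\mathcal H}\le Ce^{-cn^{2/3}}\sqrt T\,n^{q+d/2}.$$
For large $C_2$ this is at most $1/2$. Then $\|\Pi_T\varphi\|_{L^2}\ge1/2$, and the error is at least $e^{-C\tau}$.

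**The middle term.** Call it $D_2$. Given $k\ge1$, put $n=\lceil C_3k/h\rceil$. If $C_3$ is large, there is a unit $\varphi\in\mathcal T_n$ whose derivatives of order below $k+q$ vanish at all the $O(h^{-d})$ points $\gamma(y)$, where $y$ is a grid point. If $r=0$, take $k=1$. Then $\Pi_T\varphi=\varphi$, and (16) and (18) give the bound $e^{-CD_2}$.

If $r>0$, Taylor's formula and (18) give, on $\operatorname{supp}\mu_r$,
$$|\mathcal A\varphi|\le Cn^{q+d/2}(Cnr)^k/k!\le C(k/h)^{q+d/2}(C_4r/h)^k.$$
Choose a constant $\ell_0$ such that $C_4r/h\le e^{-\ell/2}$ whenever $\ell\ge\ell_0$. Suppose that $\ell\ge\ell_0$ and $\tau\ge\log(1/h)$. Then
$$|\mathcal A\varphi|\le C\exp\big((q+d/2)\tau-k\ell/4\big).$$
Take $k=\lceil C_5\tau/\ell\rceil$ with $C_5$ large. By (17), $\|\Pi_T\varphi\|_{L^2}\ge1/2$. Since $n^{2/3}\le CD_2$, the error is at least $e^{-CD_2}$.

In the two remaining cases, the bounds already proved suffice. If $\tau<\log(1/h)$, then $\tau\le Ch^{-2/3}\le CD_2$. If $\ell<\ell_0$, then $D_2\ge c\,\tau^{2/3}(h^{-2})^{1/3}\ge c\min\{\tau,h^{-2}\}$. Averaging over the samples completes the proof. ∎

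### A.5 Proof for the Consequences (Corollaries 3.5 and 3.6)

For Corollary 3.5(1), let $u_*$ be the unit trigonometric polynomial $\varphi$ used above for $r=0$. Then $e_T=\Pi_Tu_0-\varphi$ has mean $-\varphi$, so its mean squared norm is at least 1. For part (2), $D=h^{-2}$. By (18), the factor $1+\|u_*\|_{\mathcal H}^2$ in (8) is absorbed when $n\le ch^{-3}$ with $c$ small.

For Corollary 3.6, suppose that $\varphi\in\mathcal H_K$ is nonzero and $I(\varphi)=0$. Write
$$u_0=Z\varphi/\|\varphi\|_{\mathcal H_K}+u_0',$$
with $Z$ standard normal and independent of $u_0'$. Since $I(u_0)=I(u_0')$, the error $\hat u-u_*$ is $Z\varphi/\|\varphi\|_{\mathcal H_K}$ plus a term independent of $Z$. Its mean squared norm is at least $\|\varphi\|_{L^2}^2/\|\varphi\|_{\mathcal H_K}^2$. For part (1), choose $\varphi\in\mathcal T_n$ with $n=\lceil n_0^{1/d}\rceil$ and use (18). For part (2), use (19). ∎

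## B Algorithm Analysis in Section 3.2

Write $\theta=(\vartheta,\mathbf a)$, where $\vartheta$ collects the hidden parameters. Then
$$u_\theta=\langle\mathbf a,\Phi_\vartheta\rangle,\qquad\Phi_\vartheta=(m^{-1/2}\tanh z^L,\ 1).$$
The initialization is $\theta_{\rm init}=(\vartheta_0,0)$, and $\Phi_0=\Phi_{\vartheta_0}$. Vector norms are Euclidean. Let $\mathcal B_R$ be the closed ball of radius $R$ about $\theta_{\rm init}$.

### B.1 Properties of the Finite Network

**Lemma B.1 (Initial features).** For every $\nu$, $\mathbb E\|\Phi_0\|_{C^\nu}^2\le C_\nu$. For every real $f\in\mathcal G$ there is a vector $\mathbf a(f)$, depending on $\vartheta_0$, such that
$$\mathbb E\|\mathbf a(f)\|^2\le C\|f\|_{\mathcal G}^2,\qquad\mathbb E\|\langle\mathbf a(f),\Phi_0\rangle-f\|_{L^2}^2\le C\|f\|_{\mathcal G}^2/m.$$

*Proof.* Put $\Phi^l=m^{-1/2}\tanh z^l$ at initialization. Given the earlier layers, $\partial^\alpha z_i^{l+1}(x)$ is centered Gaussian with variance at most $1+\|\partial^\alpha\Phi^l(x)\|^2$. The last squared norm is an average over neurons of terms bounded by a polynomial in the derivatives of $z^l_i$. By induction, all moments of these quantities are bounded uniformly in $m$ and $x$. Sobolev embedding gives the first claim.

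By Appendix A.2, we can write $f=g_L\cdots g_2f_1$, where $f_1=\mathbb E[g(w,b)\tanh(w\cdot x+b)]$ with $g$ real and $\mathbb Eg^2\le C\|f\|_{\mathcal G}^2$. Define
$$\mathbf a^1_i=m^{-1/2}g(W^1_i,b^1_i),\qquad\mathbf a^{l+1}=m^{-1/2}W^{l+1}\mathbf a^l.$$
Then $\mathbb E\|\mathbf a^l\|^2=\mathbb Eg^2$. The variable $\langle\mathbf a^1,\Phi^1(x)\rangle$ has mean $f_1(x)$ and variance at most $\mathbb Eg^2/m$.

Given the earlier layers, $\langle\mathbf a^{l+1},\Phi^{l+1}(x)\rangle$ has variance at most $\|\mathbf a^l\|^2/m$. By Gaussian integration by parts, its conditional mean is
$$\langle\mathbf a^l,\Phi^l(x)\rangle\,G\big(1+\|\Phi^l(x)\|^2\big),\qquad G(v)=\mathbb E\tanh'(\sqrt vZ).$$
Both $G$ and $v\mapsto\mathbb E\tanh^2(\sqrt vZ)$ are bounded by 1 and Lipschitz on $[1,2]$. The same conditional averaging shows by induction that $1+\|\Phi^l(x)\|^2=K_{l+1}(x,x)+O(m^{-1/2})$ in $L^2(\mathbb P)$.

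Since $G(K_{l+1}(x,x))=g_{l+1}(x)$, each layer adds at most $C\|f\|_{\mathcal G}m^{-1/2}$ to the $L^2(\mathbb P)$ error of $\langle\mathbf a^l,\Phi^l(x)\rangle$ relative to $g_l\cdots g_2f_1(x)$. Take $\mathbf a(f)=(\mathbf a^L,0)$ and integrate in $x$. ∎

**Lemma B.2 (Holomorphic extension).** Fix $R$. There is $c_R>0$ such that the following holds with probability tending to 1 as $m\to\infty$. Put $\rho=c_R/\sqrt{\log m}$ and $U=\{x+ix':|x|_\infty<2,\ |x'|<\rho\}$. For every $\theta\in\mathcal B_R$, the function $u_\theta$ is holomorphic and bounded by $2R$ on $U$. Moreover, for every fixed $j$ and all large $m$,

$$\|u_\theta\|_{C^j(\Omega)}\le C_{R,j}(\log m)^{j/2},\qquad\|\nabla_\theta u_\theta-(0,\Phi_0)\|_{C^j(\Omega)}\le m^{-2/5}. \tag{20}$$

*Proof.* On the strip $|\operatorname{Im}s|\le\pi/4$ we have $|\tanh|\le1$, $|\tanh'|\le2$ and $|\tanh''|\le4$. Hence $|\operatorname{Im}\tanh s|\le2|\operatorname{Im}s|$. Moving first the real part and then the imaginary part gives

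$$|\operatorname{Im}\tanh s-\operatorname{Im}\tanh s'|\le4|\operatorname{Im}s|\,|s-s'|+2|\operatorname{Im}(s-s')|. \tag{21}$$

Let $Y=\rho\sqrt{\log m}$ be a small constant. The constants below do not depend on $Y$. With probability tending to 1, all initial hidden matrices have operator norm at most $3\sqrt m$.

*At initialization*, we claim that $\max_i|\operatorname{Im}z_i^l|\le CY$ on $U$. For $l=1$, this follows from $\max_i\|W_i^1\|\le C\sqrt{\log m}$, which holds with probability tending to 1.

Suppose the claim holds up to layer $l$, with $CY\le\pi/4$. Then $\Phi^l$ is $C$-Lipschitz on $U$ and real at real points, so $\|\operatorname{Im}\Phi^l\|\le C\rho$. Given these layers, $\operatorname{Im}z_i^{l+1}$ at a fixed point is centered Gaussian with standard deviation at most $C\rho$. Take a union bound over $i$ and over an $m^{-1}$-net of $U$, which has $O(m^{2d})$ points. Between net points, $z_i^{l+1}$ changes by $O(m^{-1/2})$. This proves the claim at layer $l+1$.

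*For $\theta\in\mathcal B_R$*, let $\Delta$ denote the change from initialization. We claim that, on $U$,
$$\|\Delta z^l\|\le C_R,\qquad\|\operatorname{Im}\Delta z^l\|\le C_RY.$$
This is clear for $l=1$. If it holds at layer $l$ and $Y$ is small, both sets of preactivations lie in the strip. We have
$$\Delta z^{l+1}=m^{-1/2}W_0^{l+1}\Delta\tanh z^l+m^{-1/2}(\Delta W^{l+1})\tanh z^l+\Delta b^{l+1}.$$
Its norm is at most $6\|\Delta z^l\|+2R$. By (21), its imaginary part has norm at most
$$12CY\|\Delta z^l\|+6\|\operatorname{Im}\Delta z^l\|+2R(C+C_R)Y.$$
This closes the induction. Fix $c_R=Y$ small enough for all $L$ layers.

Now $\|\Phi_\vartheta\|\le\sqrt2$ on $U$, so $|u_\theta|\le2R$. Differentiating (3) gives $\|D_\vartheta z^l\|_{\rm op}\le C_R$, and therefore $\|D_\vartheta\Phi_\vartheta\|_{\rm op}\le C_Rm^{-1/2}$. Hence $\nabla_\theta u_\theta-(0,\Phi_0)$ has norm at most $C_Rm^{-1/2}$ on $U$. Cauchy's estimates give (20). ∎

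### B.2 The Region Loss Controls the Whole-Domain Error

**Lemma B.3.** There are $\nu$, $b_0\in(0,1]$ and $C$, depending only on the family of problems, with the following property. Fix $R$ and work on the event of Lemma B.2. Suppose that $m\ge m_0(R)$ and $h\ell\sqrt{\log m}\le c(R)$. Let $\theta\in\mathcal B_R$, $\lambda\in[0,1]$ and $r'\in[r,h]$. If $v=u_\theta-u^\lambda$ satisfies $\|v\|_{C^\nu}\le b_0$, then
$$\|v\|_{C^q}\le C\,\mathcal L_{r'}^\lambda(u_\theta)^{2/5},$$
where $\mathcal L^\lambda_{r'}$ is the region loss of $\mathcal R^\lambda$. For a linear problem any $b_0>0$ is allowed, with $C$ depending on it.

*Proof.* Choose $\nu$ large enough for the three uses of (9) below. Put $f=\mathcal R^\lambda(u_\theta)$ and $s=\|f\|_{L^2(\mu_{r'})}$. Then $\|f\|_{C^{\nu-q}}\le C$ and $s\le C$. We first show that

$$\|f\|_{L^2(X)}\le Cs^{0.95}. \tag{22}$$

If $s\ge h$, this follows from Lemma 3.2 with $n=k=1$.

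Suppose $s<h$. By Lemma B.2, $f$ is holomorphic within distance $c\rho$ of $X$. It is bounded there by $C_R\rho^{-q'}$, where $q'$ depends only on the family. For small $c(R)$ and large $m$, we have $h\le\rho$ and $C_R\le1/h$. Therefore
$$M_n(f)\le h^{-q'-1}(C/\rho)^n.$$
Take $k=\lceil n/\ell\rceil$ in Lemma 3.2. Then $(h/r')^{k-1}\le e^n$ and $nh/k\le h\ell$. With $C_6=eC_1$, we obtain, for all $n\ge1$,
$$\|f\|_{L^2}\le C_6^ns+h^{-q'-1}(Ch\ell/\rho)^n.$$
Choose $c(R)$ so small that $Ch\ell/\rho\le C_6^{-20(q'+2)}$. Take $n=\lceil\log(1/s)/(20\log C_6)\rceil$, or let $n\to\infty$ if $s=0$. The two terms are at most $C_6s^{0.95}$ and $s$. This proves (22), with a constant independent of $R$.

By (9), $\|f\|_{C^p}\le Cs^{0.9}$. The difference $f-(\mathcal R^\lambda)'(u^\lambda)v$ has $C^p$ norm at most $C\|v\|_{C^{p+q}}^2$. So (5) and (9) give
$$\|v\|_{L^2}\le Cs^{0.9}+C\|v\|_{C^{p+q}}^2\le Cs^{0.9}+Cb_0\|v\|_{L^2}.$$
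For small $b_0$ the last term is absorbed, and for a linear problem it is absent. A final use of (9) gives $\|v\|_{C^q}\le Cs^{0.8}$. ∎

### B.3 Proof for Finite-Width Convergence (Theorem 3.8)

**Choice of constants.** Take $\nu$ and $b_0$ from Lemma B.3. One further smallness condition on $b_0$, depending only on the family, appears below. By Lemma B.1, there is $\Lambda\ge1$ such that $\|\Phi_0\|_{C^\nu}\le\Lambda$ with probability at least $1-\delta/4$. Put $b=b_0/(4\Lambda)$.

Let $f_i=u^{i/J}-u^{(i-1)/J}$ and $\mathbf a_i=\mathbf a(f_i)$. Joint analyticity and (12) give $\|f_i\|_{\mathcal G}\le C/J$. Hence $\mathbb E\sum_i\|\mathbf a_i\|^2\le C/J$. Fix $J$ so large that, with probability at least $1-\delta/4$,

$$\sum_{i=1}^J\|\mathbf a_i\|^2\le\delta b^2/4. \tag{23}$$

Set $R=2Jb$ and $c_0=c(R)^2$. Finally, $m_0$ is taken large in terms of all these constants.

With probability tending to 1, Lemma B.2 holds and $\|\langle\mathbf a_i,\Phi_0\rangle-f_i\|_{L^2}\le m^{-2/5}$ for all $i$. Fix an initialization in all these events. By (9) and (20),

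$$\|\langle\mathbf a_i,\Phi_0\rangle-f_i\|_{C^\nu}\le m^{-1/3}. \tag{24}$$

**One stage.** Fix $i$, and put $\lambda=i/J$ and $T=T_i$. Suppose that a reference point $\theta^\circ$, determined at the start of the stage, satisfies

$$B(\theta^\circ,b)\subset\mathcal B_R,\qquad\|u_{\theta^\circ}-u^\lambda\|_{C^\nu}\le1/T. \tag{25}$$

Let $\theta\in B(\theta^\circ,b)$ and $v=u_\theta-u^\lambda$. Integrating (20) along the segment from $\theta^\circ$ to $\theta$ gives
$$\|v\|_{C^\nu}\le2\Lambda b+1/T\le b_0,\qquad\|\langle\nabla_\theta u_\theta,\theta-\theta^\circ\rangle-v\|_{C^\nu}\le2/T.$$
Since $\mathcal R^\lambda(u^\lambda)=0$, it follows that, uniformly on $X$,
$$\langle\nabla_\theta\mathcal R^\lambda(u_\theta),\theta-\theta^\circ\rangle=\mathcal R^\lambda(u_\theta)+O\big(\|v\|_{C^q}^2+1/T\big),\qquad\|\nabla_\theta\mathcal R^\lambda(u_\theta)\|\le C\Lambda.$$
These constants depend only on the family.

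Take $\eta=c/\Lambda^2$ with $c$ small, and write $\hat{\mathcal L}=\int\mathcal R^\lambda(u_\theta)^2d\hat\mu_t$. Expanding (2) and using Young's inequality, the next iterate $\theta^+$ satisfies
$$\|\theta^+-\theta^\circ\|^2\le\|\theta-\theta^\circ\|^2-\eta\hat{\mathcal L}+C\eta\big(\|v\|_{C^q}^4+T^{-2}\big).$$
Because $r_t$ depends only on the past, the conditional mean of $\hat{\mathcal L}$ is $\mathcal L=\mathcal L^\lambda_{r_t}(u_\theta)$. Lemma B.3 gives
$$\|v\|_{C^q}^4\le b_0^{3/2}\|v\|_{C^q}^{5/2}\le Cb_0^{3/2}\mathcal L.$$
So, if $b_0$ is small enough,

$$\mathbb E\big[\|\theta^+-\theta^\circ\|^2\mid\text{past}\big]\le\|\theta-\theta^\circ\|^2-\tfrac\eta2\mathcal L+CT^{-2}. \tag{26}$$

Let $\sigma$ be the first time in this stage at which the iterate lies outside $B(\theta^\circ,b)$. Let $V$ be the initial squared distance to $\theta^\circ$, and let $\mathcal L^{(t)}$ be the value of $\mathcal L$ at step $t$. Summing (26) up to $T\wedge\sigma$ gives
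$$b^2\,\mathbb P(\sigma\le T)+\frac\eta2\,\mathbb E\sum_{t<T\wedge\sigma}\mathcal L^{(t)}\le V+\frac CT.$$
Suppose $V\le b^2$. By Markov's inequality, outside an event of probability $V/b^2+O(T^{-1/2})$, the retained iterate lies in $B(\theta^\circ,b)$ and has loss at most $T^{-1/2}$.

Lemma B.3 then gives $\|v\|_{C^q}\le CT^{-1/5}$. The higher norms in (20) grow only polylogarithmically in $m$, while $T$ is a fixed positive power of $m$ up to rounding. So (9) gives, for large $m$,

$$\|v\|_{C^\nu}\le T^{-1/7}. \tag{27}$$

**Linking the stages.** Let $\theta^{(i)}$ be the iterate retained at stage $i$, with $\theta^{(0)}=\theta_{\rm init}$. In stage $i$, use the reference point
$$\theta^\circ=\theta^{(i-1)}+(0,\mathbf a_i),\qquad\text{so that}\qquad V=\|\mathbf a_i\|^2\le b^2.$$
Suppose the earlier stages succeeded. Each moved the parameter by at most $2b$, so $B(\theta^\circ,b)\subset\mathcal B_R$. By (20), (24) and (27),
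$$\|u_{\theta^\circ}-u^{i/J}\|_{C^\nu}\le T_{i-1}^{-1/7}+2m^{-1/3}\le1/T_i.$$
For $i=1$ the first term is absent, since $u_{\theta_{\rm init}}=0=u^0$. Thus (25) holds at every stage.

By (23), the total failure probability, including the initialization, is at most $3\delta/4+o(1)\le\delta$. On success, the final error is at most $T_J^{-1/7}\le m^{-c}$.

**Linear problems.** Use $u^\lambda=\lambda u_*$ and $\mathcal R^\lambda(u)=\mathcal A(u-\lambda u_*)$. All quadratic remainders vanish, so $b_0$ need not be small. Take $J=1$, choose $b$ large enough for (23), and put $b_0=4\Lambda b$. The same argument applies. ∎

## C Related Work

**Propagation of smallness.** Estimates from subsets are known for band-limited functions [15], analytic functions [16], and Gevrey functions with a doubling property [17]. Sampling inequalities for infinitely smooth functions at points are proved in [18]. The use of Bernstein's inequality and local polynomial approximation in Lemma 3.2 comes from this literature. Our lemma adds the free jet order $k$, which connects points to regions and requires no doubling assumption.

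**Neural and Gevrey kernels.** Spectral estimates for tanh kernels on the sphere appear in [19]. For smooth nonpolynomial activations with biases, [20] shows that the associated space contains all polynomials and lies in every Sobolev space. Our argument needs the more precise Lemma 3.3 on a cube, so we included a proof. Its integral representation is of Irie–Miyake type [21].

Karvonen and Oates [22] bound the posterior variance of stationary Gevrey kernels from below in terms of the distance to the data. This is the closest antecedent of our $h^{-2}$ floor. The infinite convolution used for it is classical [23].

**Nonlinear iterations.** The near-linearity of wide networks is well known [7, 24]. Using Hölder stability to absorb a nonlinear remainder follows the analysis of Landweber iteration in [25]. Here that stability is derived from the regions, uniformly over a ball of finite networks.

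## D Limitations

All results concern the kernel regime, in which features change little. They do not describe feature learning or the L-BFGS runs of [5]. We assume a cube, a uniform grid and an analytic solution. The constants in the upper and lower exponents are not matched, and their dependence on depth and dimension is not tracked.

The lower bounds are proved only at infinite width. Apart from Corollary 3.5(1), they use the randomness of the initial function. Theorem 3.8 loses a factor $\ell^2$ in the exponent and uses a zero output layer and a randomly retained iterate. For nonlinear problems it also needs a continuation path.

Points and regions are compared at equal $N$, and hence at equal cost per step. Over $T$ steps, region optimization evaluates the residual at order $NT$ distinct locations. We claim no advantage over resampling from the whole domain.
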